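\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,centering,scale=0.7]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\pw}{^{\langle p\rangle}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\title{A short proof of asymptotic normality for moment estimators
  in multivariate heavy-tailed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give an elementary proof that the fractional moment estimator of
  Marinelli, d'Addona and Rachev for the correlation of stable-like
  risk factors is asymptotically normal. Up to an independent positive
  factor, the product of two risk factors is a translate, by the
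  correlation, of a fixed bounded random variable. This reduces the
  analysis to one application of dominated convergence. The proof
  covers moments of order $p<\min_i\alpha_i/2$, rather than
  $p<\min_i\alpha_i/4$, and applies to $t$-like risk factors as well.
\end{abstract}

\section{Introduction}
The aim of this note is to simplify the proof of the main
mathematical result of Marinelli, d'Addona and Rachev
\cite[Proposition~3]{MDR}. It concerns risk factors obtained by
multiplying the coordinates of a Gaussian vector by independent
heavy-tailed scales, and states that an estimator of the Gaussian
correlation $q$, based on a signed moment of order $p$, is
asymptotically normal.

We first recall where the difficulty lies and how it can be handled by
known methods. The estimator is the image of a sample mean under the
inverse of
\[
f_p(q)=\E\big[\,|G_1G_2|^p\sgn(G_1G_2)\big],
\]
where $G_1$, $G_2$ are jointly Gaussian, standard, and have correlation
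$q$. One must therefore show that $f_p'(q)$ exists and is strictly
positive. In \cite[Lemma~2]{MDR} this is obtained by differentiating
an integral against the bivariate Gaussian density, and the
calculation that determines the signs is omitted. Three classical
tools could be used in its place. Gaussian product moments have
hypergeometric expressions (see \cite{Kamat,Middleton,Nabeya}, and
\cite{Gaunt-mom} for an approach through the variance-gamma law).
Mehler's formula and the completeness of the Hermite polynomials (see
e.g.\ \cite{Janson}) show that $f_p$ is an odd power series with
nonnegative coefficients. Finally, Price's theorem \cite{Price} moves
the derivative from $q$ to the integrand. As the integrand is not
smooth, this calls for a version such as that of Voigtlaender
\cite{Voigt}, which is proved by Fourier analysis of tempered
distributions. In each case the deduction is brief because a
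substantial result has been quoted.

Our proof needs none of these tools, and never uses the density of the
correlated pair. In polar coordinates one has $G_1G_2=S(q+T)$, with
$S>0$ and $|T|\leq 1$ independent and with laws that do not depend on
$q$. Hence $f_p$ is, up to a constant, an average of translates of the
increasing function $x\mapsto|x|^p\sgn x$, and there is no sign left
to determine. The complete argument is in \S\ref{sec:est}. It gives
the result for all $p<\min_i\alpha_i/2$. This range contains the value
$p=1/2$ recommended in \cite[Remark~1]{MDR}, which the hypothesis
$p<\min_i\alpha_i/4$ made there always excludes. In \S\ref{sec:t} we
deduce the companion result for $t$-like laws
\cite[Proposition~5]{MDR}. The convexity and the continuous
differentiability asserted in \cite[Lemma~2]{MDR} are not needed, but
we recover them in Appendix~\ref{sec:app}.

The ingredients are old, and our contribution lies only in their use
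for this problem. Polar coordinates give the usual proof of Sheppard's
formula \cite{Sheppard} for quadrant probabilities, and a separation
of radial and angular parts also underlies the arc-cosine kernels of
Cho and Saul \cite{ChoSaul}. The identity $G_1G_2=S(q+T)$ is the polar
form of the known representation of $G_1G_2$ as a weighted difference
of two $\chi^2$ variables (see \cite[\S2.5]{Gaunt}). A related
observation, due to Fisher and developed by Archakov \cite{Archakov},
is that the Fisher transform of $q$ is a location parameter for
$\log|(G_1+G_2)/(G_1-G_2)|$. The use of monotonicity in place of the
delta method is standard for estimators of location (cf.\
\cite{Huber}).

Our notation follows \cite{MDR}, whose statements we number as in the
revised arXiv version. We write $x\pw:=|x|^p\sgn x$, so that
$(xy)\pw=x\pw y\pw$, and $f^\leftarrow$ for the inverse of $f$. The
symbols $\eqd$ and $\Rightarrow$ mean equality and convergence in
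law. Stable laws $S_\alpha(\sigma,\beta,\mu)$ are parametrized as in
\cite{ST}.

\section{Multivariate stable-like risk factors}
\subsection{Description of the model}
Since the estimator acts on one pair of coordinates at a time, we work
in dimension two, under the assumptions of \cite[Proposition~3]{MDR}.
Let $G=(G_1,G_2)$ be a centered Gaussian vector with unit variances
and unknown correlation $q\in\,]{-1},1[$, let
$\alpha_1,\alpha_2\in\,]1,2[$ be known, and set
\[
X_i=A_i^{1/2}G_i,\qquad
A_i\sim S_{\alpha_i/2}\Big(\big(\cos\tfrac{\pi\alpha_i}{4}\big)^{2/\alpha_i},1,0\Big),
\qquad i=1,2,
\]
with $A_1$, $A_2$ and $G$ independent. We use only two textbook
properties of stable laws \cite[\S1.2]{ST}: $A_i>0$ almost surely,
and, for $r>0$,
\begin{equation}\label{eq:mom}
\E A_i^r<\infty\quad\Longleftrightarrow\quad r<\alpha_i/2.
\end{equation}

\subsection{Estimation}\label{sec:est}
Fix $p\in\,]0,1]$, and let $X(1),X(2),\ldots$ be independent copies of
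$X=(X_1,X_2)$. With $C_{\alpha_i,p}:=\E A_i^{p/2}$, define
\[
g_p(x):=\frac{(x_1x_2)\pw}{C_{\alpha_1,p}C_{\alpha_2,p}},
\qquad
\P_ng_p:=\frac1n\sum_{t=1}^n g_p(X(t)).
\]
By independence, $\E g_p(X)=\E(G_1G_2)\pw=f_p(q)$. The estimator of
\cite{MDR} is
\[
\hat q_n:=f_p^\leftarrow(\P_ng_p).
\]

Write a standard Gaussian vector in $\R^2$ as
$\sqrt{2S}\,(\cos\theta,\sin\theta)$, where $S$ is exponential with
mean one, $\theta$ is uniform on $[0,2\pi[$, and the two are
independent. Let $q=\cos\psi$. The projections
$\sqrt{2S}\sin\theta$ and $\sqrt{2S}\sin(\theta-\psi)$ have unit
variances and covariance $q$, so their joint law is that of $G$. Since
\begin{equation}\label{eq:trig}
2\sin\theta\,\sin(\theta-\psi)=q+T,\qquad T:=-\cos(2\theta-\psi),
\end{equation}
we obtain
\begin{equation}\label{eq:shift}
G_1G_2\eqd S(q+T),
\qquad\text{hence}\qquad
f_p(q)=\Gamma(1+p)\,\E(q+T)\pw .
\end{equation}
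The angle $2\theta-\psi$ is uniform modulo $2\pi$. Therefore,
\emph{whatever the value of $q$}, the variable $T$ has density
$\pi^{-1}(1-t^2)^{-1/2}$ on $]{-1},1[$. With this fixed law for $T$,
formula (\ref{eq:shift}) extends $f_p$ to the whole real line.

\begin{lemma}\label{lem:f}
  The function $f_p$ is an increasing homeomorphism of $\R$. It is
  differentiable at every $q\in\,]{-1},1[$, with
  \begin{equation}\label{eq:der}
  f_p'(q)=p\,\Gamma(1+p)\,\E|q+T|^{p-1}\in\,]0,\infty[.
  \end{equation}
\end{lemma}
\begin{proof}
  The map $x\mapsto x\pw$ is continuous, strictly increasing, and
  unbounded in both directions. Since $|T|\leq1$, the same holds for
  $f_p$ by (\ref{eq:shift}).

  Let $|q|<1$ and $Y:=q+T$. The density of $Y$ is bounded near zero
  and $-1<p-1\leq0$, so $\E|Y|^{p-1}<\infty$. The function
  $k(u):=\big((1+u)\pw-1\big)/u$, with $k(0):=p$, is continuous on
  $\R$, and it is bounded because $p\leq 1$. Writing
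  $(Y+h)\pw=Y\pw(1+h/Y)\pw$, we get by dominated convergence
  \[
  \E\,\frac{(Y+h)\pw-Y\pw}{h}=\E\big[\,|Y|^{p-1}k(h/Y)\big]
  \xrightarrow{h\to0}p\,\E|Y|^{p-1}.\qedhere
  \]
\end{proof}

In particular $\hat q_n$ is defined for every sample, and
$\hat q_n\to q$ almost surely by the strong law of large numbers. The
definition in \cite{MDR} applies when $\P_ng_p\in f_p(]{-1},1[)$, and
then agrees with ours. Almost surely this is the case for all large
$n$, so the convention adopted outside this event does not affect the
following result.

\begin{prop}\label{prop:main}
  Let $0<p<\min_i\alpha_i/2$. Then
  $\gamma_p(q):=\E g_p^2(X)-f_p^2(q)$ is finite and positive, and
  \begin{equation}\label{eq:clt}
  \sqrt n\,(\hat q_n-q)\Rightarrow N\big(0,\,f_p'(q)^{-2}\gamma_p(q)\big).
  \end{equation}
\end{prop}
\begin{proof}
  By independence and (\ref{eq:mom}),
  \begin{equation}\label{eq:second}
  \E g_p^2(X)=
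  \frac{\E A_1^p\;\E A_2^p}{C_{\alpha_1,p}^2C_{\alpha_2,p}^2}\,
  \E|G_1G_2|^{2p}<\infty.
  \end{equation}
  Moreover $\gamma_p(q)>0$, as $g_p(X)$ takes both signs with positive
  probability. The central limit theorem gives
  $\xi_n:=\sqrt n\,(\P_ng_p-f_p(q))\Rightarrow\xi\sim
  N(0,\gamma_p(q))$. Fix $x\in\R$. By Lemma~\ref{lem:f},
  \[
  x_n:=\sqrt n\,\big(f_p(q+x/\sqrt n)-f_p(q)\big)\to xf_p'(q).
  \]
  Since $f_p$ is strictly increasing and $\xi$ has a continuous
  distribution function,
  \[
  \P\big(\sqrt n\,(\hat q_n-q)\leq x\big)=\P(\xi_n\leq x_n)
  \to\P\big(\xi\leq xf_p'(q)\big).
  \]
  As $f_p'(q)>0$, this is (\ref{eq:clt}).
\end{proof}

\begin{rmk}
  (i) The bound on $p$ cannot be relaxed: for
  $\min_i\alpha_i/2\leq p\leq1$, (\ref{eq:mom}) and the identity in
  (\ref{eq:second}) give $\gamma_p(q)=\infty$.

  (ii) The variance-stabilizing transformation of \cite{MDR} remains
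  available in the larger range of $p$. Indeed,
  $\E|G_1G_2|^{2p}=\Gamma(1+2p)\,\E|q+T|^{2p}$, so $\gamma_p$ is
  continuous, and $f_p'$ is continuous by Appendix~\ref{sec:app}. Thus
  $\varphi_p(x):=\int_0^xf_p'(y)\gamma_p(y)^{-1/2}\,dy$ is of class
  $C^1$ on $]{-1},1[$. Setting $\varphi_p=0$ elsewhere, the delta
  method yields
  $\sqrt n\,(\varphi_p(\hat q_n)-\varphi_p(q))\Rightarrow N(0,1)$.
\end{rmk}

\subsection{Extensions}\label{sec:ext}
The law of $(A_1,A_2)$ was used only to normalize $g_p$ and to check
that $g_p(X)$ is square integrable. Let then $(A_1,A_2)$ be any pair
of strictly positive random variables, independent of $G$, such that
\begin{equation}\label{eq:cond}
\E(A_1A_2)^p<\infty,\qquad 0<p\leq1.
\end{equation}
The conclusion of Proposition~\ref{prop:main} holds, with the same
proof, once $C_{\alpha_1,p}C_{\alpha_2,p}$ is replaced by
$\E(A_1A_2)^{p/2}$ in the definition of $g_p$. For example, if $A_1$
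and $A_2$ have the stable laws above but an arbitrary known
dependence, then (\ref{eq:cond}) holds for $p<\min_i\alpha_i/4$, by
the Cauchy--Schwarz inequality.

\section{Multivariate $t$-like risk factors}\label{sec:t}
\subsection{Description of the model}
With $G$ as before, let $X_i=A_i^{1/2}G_i$ and $A_i=\nu_i/V_i$, where
$V_i$ has the $\chi^2$ law with a known number $\nu_i$ of degrees of
freedom, and $V_1$, $V_2$, $G$ are independent. Integration against
the $\chi^2$ density gives
\begin{equation}\label{eq:chi}
\E A_i^r=\Big(\frac{\nu_i}{2}\Big)^r\,
\frac{\Gamma(\nu_i/2-r)}{\Gamma(\nu_i/2)},\qquad r<\nu_i/2.
\end{equation}

\subsection{Estimation}
By \S\ref{sec:ext} and (\ref{eq:chi}), the convergence (\ref{eq:clt})
holds in this model for every $p\in\,]0,1]$ with
$p<\min_i\nu_i/2$. The case $p=1$ gives \cite[Proposition~5]{MDR}.
Set\footnote{The definition of $C_\nu$ in the arXiv version of
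  \cite{MDR} has $\Gamma(\nu/2-1)$ in the denominator. This is a
  misprint: the formula for $\E V^{-1/2}$ derived there leads to the
  constant used here.}
\[
C_\nu:=\sqrt{\frac2\nu}\;\frac{\Gamma(\nu/2)}{\Gamma((\nu-1)/2)},
\]
so that $\E A_i^{1/2}=1/C_{\nu_i}$.

\begin{prop}
  Let $\nu_1,\nu_2>2$ and
  $\hat q_n:=C_{\nu_1}C_{\nu_2}\,n^{-1}\sum_{t=1}^nX_1(t)X_2(t)$. Then
  \[
  \sqrt n\,(\hat q_n-q)\Rightarrow
  N\Big(0,\;\frac{\nu_1C_{\nu_1}^2}{\nu_1-2}\,
  \frac{\nu_2C_{\nu_2}^2}{\nu_2-2}\,(2q^2+1)-q^2\Big).
  \]
\end{prop}
\begin{proof}
  Since $\E T=0$, $f_1$ is the identity, so $\hat q_n$ is the
  estimator of \S\ref{sec:ext} with $p=1$. The value of the variance
  follows from $\E A_i=\nu_i/(\nu_i-2)$ and
  $\E(G_1G_2)^2=\E S^2\;\E(q+T)^2=2(q^2+1/2)$.
\end{proof}

\section{Concluding remarks}
In both models $X_1X_2$ has the law of $W(q+T)$, where
$W=S\sqrt{A_1A_2}$ is independent of $T$. The heavy tails are confined
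to $W$, and decide which orders $p$ may be used. The correlation
enters only as a translation of $T$, which is why the moment equation
has a unique solution and a nonzero slope. As in \cite{MDR}, the
marginal parameters have been treated as known, and we make no claim
about the asymptotic variance when they are estimated from the same
sample.

\appendix
\section{Shape of the moment function}\label{sec:app}
We prove here the remaining assertions of \cite[Lemma~2]{MDR}. The
argument is a version, on the circle, of the level-set proof of
Wintner's theorem \cite{Wintner} that convolution preserves symmetric
unimodality.

\begin{prop}
  For $0<p<1$, the function $f_p$ is bounded, strictly increasing and
  of class $C^1$ on $]{-1},1[$. It is concave on $]{-1},0]$ and convex
  on $[0,1[$.
\end{prop}
\begin{proof}
  Boundedness and monotonicity follow from Lemma~\ref{lem:f}. Since
  $T$ is symmetric, $f_p'$ is even. It suffices to show that $f_p'$ is
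  nondecreasing on $[0,1[$. This gives convexity and concavity, and it
  shows that $f_p'$ has one-sided limits at every point of
  $]{-1},1[$. By the mean value theorem these limits equal the value
  of $f_p'$ at that point, so $f_p'$ is continuous.

  Consider $w(\theta):=|\sin\theta|^{p-1}$ on the circle
  $\R/\pi\mathbb Z$, with $w(0)=\infty$. Each level set
  $I_s:=\{w>s\}$, $s>0$, is an arc centered at $0$, possibly the whole
  circle. By (\ref{eq:trig}), (\ref{eq:der}) and Tonelli's theorem,
  for $0<\psi\leq\pi/2$,
  \[
  f_p'(\cos\psi)=c_p\int_0^\pi w(\theta)\,w(\theta-\psi)\,d\theta
  =c_p\int_0^\infty\!\!\int_0^\infty\big|I_s\cap(I_t+\psi)\big|\,ds\,dt,
  \]
  where $c_p=2^{p-1}p\,\Gamma(1+p)/\pi$ and $|\cdot|$ denotes length.
  The overlap of two arcs does not increase as their centers move
  apart. Explicitly, let $b\leq\pi/2$ be the half-length of $I_t$.
  The overlap is
  $\int_{\psi-b}^{\psi+b}\mathbf 1_{I_s}(\theta)\,d\theta$, a
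  Lipschitz function of $\psi$ whose derivative equals
  $\mathbf 1_{I_s}(\psi+b)-\mathbf 1_{I_s}(\psi-b)$ almost everywhere.
  This is nonpositive, because
  \[
  \sin^2(\psi+b)-\sin^2(\psi-b)=\sin2\psi\,\sin2b\geq0
  \]
  implies $w(\psi+b)\leq w(\psi-b)$. Hence $f_p'(\cos\psi)$ is
  nonincreasing in $\psi\in\,]0,\pi/2]$, as required.
\end{proof}

\end{document}
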